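# Fréchet Bounds for Irregular Covers with Noisy Marginals: A Threshold Between Orders Three and Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case Conditional Value-at-Risk (CVaR) under discrete overlapping marginals is computable by linear programming when the cover is regular. We determine how well it can be approximated for arbitrary covers. We assume that the marginals come from a model in which each loss is independently resampled with probability $\delta>0$, and that every value of a loss has probability at least $\kappa$. All factors refer to the excess of the worst-case CVaR over the expected loss, with $\delta$, $\kappa$ and the level $\alpha\ge 1/2$ fixed. If each marginal involves at most three of the $N$ assets, a semidefinite program is accurate within a factor $O(\sqrt{\log N})$ on every cover. This analysis is tight, and a polylogarithmic factor is unavoidable unless NP has quasi-polynomial algorithms. With four assets per marginal, a factor $N^{1/2-\epsilon}$ is NP-hard to achieve, while $O(\sqrt N)$ is trivial. For bivariate marginals on planar graphs, linear programming gives an approximation scheme. Without noise, even that case admits no finite factor unless P = NP.

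*Key words:* distributionally robust optimization, overlapping marginals, irregular covers, semidefinite programming

## 1. Introduction

An investor can often estimate the joint behavior of a few assets at a time, but rarely that of a whole portfolio. A robust response is to fix the trusted low-dimensional marginals and guard against every joint distribution that has them. Doan, Li and Natarajan (2015) solved this problem by linear programming for *regular* covers, whose subsets satisfy the running intersection property. Trusted subsets seldom form such a cover, so their procedure adds fill-in edges and with them marginals that the data do not support. They left open the problem of finding bounds for irregular covers.

Later exact results treat trees (Dhara et al. 2021, Padmanabhan and Natarajan 2021), pairwise independent events (Ramachandra and Natarajan 2023) and a single triangle (Zhao 2027). For general covers, testing consistency is already NP-hard (Pitowsky 1991; see also Roughgarden and Kearns 2013). Moment relaxations give computable upper bounds (El Ghaoui et al. 2003, Padmanabhan et al. 2021), but we know of no guarantee that relates them to the Fréchet bound on an arbitrary cover. Such a guarantee requires a nearly extremal distribution that reproduces every prescribed marginal exactly. In this paper we construct one for noisy marginals of order at most three, and show that order four is intractable.

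### 1.1. Problem Setup

Let $\tilde{\boldsymbol c}$ be a vector of $N$ losses with mean $\boldsymbol m$. Loss $i$ has finite support $\mathcal C_i$ and distribution $\theta_i$, with $\theta_i(s)\ge\kappa$ for all $s\in\mathcal C_i$. Put $D=\sum_i|\mathcal C_i|\le N/\kappa$.

A cover $\mathcal E=\{\mathcal J_1,\dots,\mathcal J_R\}$ of the assets comes with a probability table on each subset. The Fréchet class $\Theta_{\mathcal E}$ consists of the joint distributions with these marginals. The *order* of the cover is $\max_r|\mathcal J_r|$. Distinct assets $i,l$ are *linked* if they share a subset, and $\theta_{il}$ is then their bivariate table.

For $\varphi(\boldsymbol c)=\max_{j\le M}(\boldsymbol c^T\boldsymbol a_j+b_j)$, the Fréchet bound is $M_{\mathcal E}(\varphi)=\max_{\theta\in\Theta_{\mathcal E}}\mathbb E_\theta[\varphi(\tilde{\boldsymbol c})]$. For a portfolio $\boldsymbol x$ with loss $S=\tilde{\boldsymbol c}^T\boldsymbol x$ and a level $\alpha\in[1/2,1)$, define the worst-case *risk premium*

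$$\Delta_\alpha(\boldsymbol x)=\max_{\theta\in\Theta_{\mathcal E}}\mathrm{CVaR}^\theta_\alpha(S)-\boldsymbol m^T\boldsymbol x .$$

The mean is known, so this is the quantity to approximate. An algorithm has *factor* $F$ if it returns a number in $[\Delta_\alpha,F\Delta_\alpha]$.

We use the standard representation

$$\mathrm{CVaR}_\alpha(S)=\max\{\mathbb E[S\mid A]:\mathbb P(A)\ge1-\alpha\},\tag{1}$$

where $A$ may involve extra randomization. The maximum is attained with $\mathbb P(A)=1-\alpha$ (see Rockafellar and Uryasev 2002). Let $\bar\sigma(\boldsymbol x)$ be the largest standard deviation of $S$ over $\Theta_{\mathcal E}$. By (1) and the Cauchy–Schwarz inequality,

$$\Delta_\alpha(\boldsymbol x)\le\sqrt{\alpha/(1-\alpha)}\;\bar\sigma(\boldsymbol x).\tag{2}$$

### 1.2. Noisy Marginals

For $\delta\in(0,1)$, let $T_\delta$ replace each coordinate $i$, independently with probability $\delta$, by a fresh draw from $\theta_i$. Write $\rho=1-\delta$.

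**Definition 1.** The marginals are *$\delta$-noisy* if $T_\delta\mu\in\Theta_{\mathcal E}$ for some joint distribution $\mu$ with univariate marginals $\theta_i$.

Only one member of the class must have this form. The worst case is still taken over all members, and our algorithms do not need to know $\mu$. Tables obtained from a common sample become $\delta$-noisy when $T_\delta$ is applied to each of them. This preserves the univariate marginals and multiplies the correlations by $\rho^2$.

Table 1 lists our results.

**Table 1.** Polynomial-time approximability of $\Delta_\alpha$ for fixed $\delta,\kappa,\alpha$.

| Marginals | Achievable factor | Unachievable factor |
|---|---|---|
| Noisy, order 2, planar | $1+\epsilon$ (Theorem 2) | |
| Noisy, order 2 or 3, any cover | $O(\sqrt{\log N})$ (Theorem 1) | $(\log N)^{1/12-\epsilon}$, unless NP has quasi-polynomial algorithms (Theorem 4) |
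| Noisy, order 4, any cover | $O(\sqrt N)$ (Appendix B) | $N^{1/2-\epsilon}$, unless P = NP (Theorem 5) |
| Noiseless, order 2, planar | | Any finite factor, unless P = NP (Theorem 5) |

Section 2 develops the bounds, and Section 3 applies them to CVaR. Section 4 proves the negative results. Section 5 treats portfolio optimization.

## 2. Fréchet Bound for an Irregular Cover

### 2.1. Splits and Perturbations

Following Doan et al. (2015), we divide the probability mass according to a label $Y\in\{1,\dots,M\}$. A *split* is a family $(\lambda_j,\vartheta_{j,i})$ with

$$\vartheta_{j,i}(s)\ge0,\qquad\sum_j\vartheta_{j,i}(s)=\theta_i(s),\qquad\sum_{s\in\mathcal C_i}\vartheta_{j,i}(s)=\lambda_j.\tag{3}$$

We ignore labels with $\lambda_j=0$. For the others, let $\boldsymbol d_j\in\Re^D$ have blocks $\boldsymbol d_{j,i}=\vartheta_{j,i}/\lambda_j-\theta_i$. Note that $\sum_j\lambda_j\boldsymbol d_j=\boldsymbol 0$.

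**Definition 2.** A split is *$t$-attainable* if there is a pair $(\tilde{\boldsymbol c},Y)$ such that $\tilde{\boldsymbol c}$ has a distribution in $\Theta_{\mathcal E}$, $\mathbb P(Y=j)=\lambda_j$, and $\tilde c_i$ has conditional distribution $\theta_i+t\boldsymbol d_{j,i}$ given $Y=j$. A set of splits is *$t$-tight* if it contains all 1-attainable splits and all its elements are $t$-attainable.

**Lemma 1.** *Let $\mathcal P$ be $t$-tight, and define*

$$U(\varphi)=\sup_{\mathcal P}\sum_j\Big(\sum_i a_{ji}\sum_{s\in\mathcal C_i}s\,\vartheta_{j,i}(s)+b_j\lambda_j\Big).$$

*Then $U(\varphi_t)\le M_{\mathcal E}(\varphi)\le U(\varphi)$, where $\varphi_t(\boldsymbol c)=\varphi(\boldsymbol m+t(\boldsymbol c-\boldsymbol m))$.*

*Proof.* For the upper bound, let $Y$ index a maximizing piece of $\varphi$. For the lower bound, $t$-attain a split in $\mathcal P$ and use $\varphi(\tilde{\boldsymbol c})\ge\tilde{\boldsymbol c}^T\boldsymbol a_Y+b_Y$. The expectation of the right side is the value of that split in $U(\varphi_t)$. □

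We build members of $\Theta_{\mathcal E}$ as mixtures of product distributions. Call $\boldsymbol z\in\Re^D$ *balanced* if each block $\boldsymbol z_i$ sums to zero, and put

$$\|\boldsymbol z\|=\max_{i,s}|z_i(s)|/\theta_i(s).$$

Suppose that $\boldsymbol z$ is random and that each $\theta_i+\boldsymbol z_i$ is a probability vector. To *draw from $\boldsymbol z$* means to draw the losses independently from these vectors, given $\boldsymbol z$. The resulting marginal on a subset $\mathcal J$ is

$$\sum_{\mathcal I\subseteq\mathcal J}\mathbb E\Big[\bigotimes_{i\in\mathcal I}\boldsymbol z_i\Big]\otimes\bigotimes_{i\in\mathcal J\setminus\mathcal I}\theta_i.\tag{4}$$

The *centered indicator* of a loss vector $\boldsymbol c$ is $u_i(s)=\mathbb I\{c_i=s\}-\theta_i(s)$. If $\boldsymbol c$ has distribution $\mu$, drawing from $\rho\boldsymbol u$ gives $T_\delta\mu$. For $\delta$-noisy marginals, linked assets therefore satisfy

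$$\theta_{il}-\theta_i\theta_l^T=\rho^2\,\mathbb E_\mu[\boldsymbol u_i\boldsymbol u_l^T].\tag{5}$$

The next lemma is the central step. It removes part of the second moments of $T_\delta\mu$ without changing its third moments, and replaces that part by a perturbation of our choice.

**Lemma 2.** *Let the marginals be $\delta$-noisy and of order at most three. Let $(\boldsymbol v,Y)$ be random, where $\boldsymbol v$ is balanced, $\|\boldsymbol v\|\le\delta/2$, and $-\boldsymbol v$ has the same distribution as $\boldsymbol v$. Suppose that, for some $\eta\in[0,\delta/2]$,*

$$\mathbb E[\boldsymbol v_i\boldsymbol v_l^T]=\eta\,(\theta_{il}-\theta_i\theta_l^T)\quad\text{for all linked }i,l.$$

*Then there is a vector $\tilde{\boldsymbol c}$ with a distribution in $\Theta_{\mathcal E}$ such that $\tilde c_i$ has conditional distribution $\theta_i+\mathbb E[\boldsymbol v_i\mid Y]$ given $Y$.*

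*Proof.* Let $\boldsymbol u$ be the centered indicator of a draw from $\mu$. Let $Z$ equal $\rho/(1-\eta)$ with probability $(1-\eta)^3$, and zero otherwise. Take $Z$, $\boldsymbol u$ and $(\boldsymbol v,Y)$ independent. Then

$$\mathbb E Z^2=(1-\eta)\rho^2,\qquad\mathbb E Z^3=\rho^3,\qquad1-Z\ge\frac{\delta-\eta}{1-\eta}\ge\frac\delta2.$$

Put $\boldsymbol z=Z\boldsymbol u+\boldsymbol v$. This vector is balanced, and $\theta_i+\boldsymbol z_i\ge(1-Z)\theta_i+\boldsymbol v_i\ge0$. We may thus draw $\tilde{\boldsymbol c}$ from $\boldsymbol z$.

The summands $Z\boldsymbol u$ and $\boldsymbol v$ are independent and centered, so their second and third moments add. By (5), for linked $i,l$,

$$\mathbb E[\boldsymbol z_i\boldsymbol z_l^T]=\big((1-\eta)\rho^2+\eta\rho^2\big)\mathbb E[\boldsymbol u_i\boldsymbol u_l^T]=\rho^2\,\mathbb E[\boldsymbol u_i\boldsymbol u_l^T].$$

The third moments of $\boldsymbol v$ vanish by symmetry, so those of $\boldsymbol z$ equal those of $\rho\boldsymbol u$. By (4), $\tilde{\boldsymbol c}$ has the same marginal as $T_\delta\mu$ on every subset of the cover. Finally, $\mathbb E[\boldsymbol z\mid Y]=\mathbb E[\boldsymbol v\mid Y]$. □

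**Lemma 3.** *Let $\boldsymbol g$ be a balanced random vector with $\mathbb E\|\boldsymbol g\|^2\le L$. There is a balanced, symmetrically distributed $\hat{\boldsymbol g}$ with $\|\hat{\boldsymbol g}\|\le\sqrt L$ and $\mathbb E[\hat{\boldsymbol g}\hat{\boldsymbol g}^T]=\mathbb E[\boldsymbol g\boldsymbol g^T]$.*

*Proof.* Let $L_0=\mathbb E\|\boldsymbol g\|^2$, which we may assume positive. Reweight the distribution of $\boldsymbol g$ by $\|\boldsymbol g\|^2/L_0$. Under the new distribution, take $\hat{\boldsymbol g}=\pm\sqrt{L_0}\,\boldsymbol g/\|\boldsymbol g\|$ with an independent fair sign. □

### 2.2. A Semidefinite Bound for Covers of Order Three

Let $\boldsymbol W$ be the $D\times M$ matrix whose $j$th column has blocks $\vartheta_{j,i}-\lambda_j\theta_i$.

**Theorem 1.** *Consider $\delta$-noisy marginals on any cover of order at most three. Let $\mathcal P_{\rm SDP}$ be the set of splits for which some symmetric $D\times D$ matrix $\boldsymbol\Gamma$ satisfies*

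$$\begin{aligned}
&\textit{(Univariate blocks):}&&\boldsymbol\Gamma_{ii}=\operatorname{diag}(\theta_i)-\theta_i\theta_i^T&&\text{for all }i,\\
&\textit{(Bivariate blocks):}&&\boldsymbol\Gamma_{il}=\theta_{il}-\theta_i\theta_l^T&&\text{for linked }i,l,\\
&\textit{(Moment matrix):}&&\begin{pmatrix}\boldsymbol\Gamma&\boldsymbol W\\ \boldsymbol W^T&\operatorname{diag}(\boldsymbol\lambda)\end{pmatrix}\succeq0.
\end{aligned}\tag{6}$$

*Then $\mathcal P_{\rm SDP}$ is $t$-tight for*

$$t=\frac{\delta}{2/\kappa+\sqrt{32\ln(2D)/\kappa}}.\tag{7}$$

*Proof.* Suppose that $(\tilde{\boldsymbol c},Y)$ 1-attains a split, and let $\boldsymbol u$ be the centered indicator of $\tilde{\boldsymbol c}$. Take $\boldsymbol\Gamma=\mathbb E[\boldsymbol u\boldsymbol u^T]$. The block matrix in (6) is then the second-moment matrix of $\boldsymbol u$ together with the indicators of $Y$. Hence the split lies in $\mathcal P_{\rm SDP}$.

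Conversely, take a solution of (3) and (6). The Schur complement $\boldsymbol\Gamma-\sum_j\lambda_j\boldsymbol d_j\boldsymbol d_j^T$ is positive semidefinite. Let $\boldsymbol g$ be a centered Gaussian vector with this covariance. The covariance is dominated by $\boldsymbol\Gamma$, so each block sum of $\boldsymbol g$ has variance zero, and each $g_i(s)/\theta_i(s)$ has variance at most $1/\kappa$. By Jensen's inequality,

$$\exp\Big(\frac\kappa4\,\mathbb E\|\boldsymbol g\|^2\Big)\le\sum_{i,s}\mathbb E\exp\Big(\frac{\kappa\,g_i(s)^2}{4\theta_i(s)^2}\Big)\le\sqrt2\,D.$$

Lemma 3 therefore applies with $L=4\ln(2D)/\kappa$.

Let $Y$ and $Y'$ have distribution $\boldsymbol\lambda$, with $Y,Y',\hat{\boldsymbol g}$ independent, and put

$$\boldsymbol v=t\,(\boldsymbol d_Y-\boldsymbol d_{Y'}+\sqrt2\,\hat{\boldsymbol g}).$$

This vector is balanced and symmetrically distributed, and $\mathbb E[\boldsymbol v\boldsymbol v^T]=2t^2\boldsymbol\Gamma$. Each block of $\boldsymbol d_Y-\boldsymbol d_{Y'}$ is a difference of probability vectors, so

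$$\|\boldsymbol v\|\le t\,(1/\kappa+\sqrt{2L})=\delta/2.$$

Since $t\le\delta/2$, we have $2t^2\le\delta/2$, and Lemma 2 applies with $\eta=2t^2$. As $\mathbb E[\boldsymbol v\mid Y=j]=t\boldsymbol d_j$, the split is $t$-attainable. □

We add four remarks.

(a) Formulation (6) is a standard moment relaxation. Gaussian rounding with a logarithmic loss comes from quadratic optimization (Nemirovski et al. 1999, Megretski 2001, Charikar and Wirth 2004), and Håstad (2008) used it for nonbinary variables. The new point is that all prescribed tables, including the trivariate ones, can be restored exactly.

(b) The relaxation sees only bivariate tables. The loss in (7) therefore covers everything that the trivariate tables add.

(c) The covariance of the centered indicator under $T_\delta\mu$ is at least $\delta\kappa\boldsymbol I$ on balanced vectors. Thus the bounded region (6) has a relative interior point with an explicit margin. The ellipsoid method optimizes over it in polynomial time to any prescribed accuracy.

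(d) Fourth moments of independent centered vectors do not add, so Lemma 2 stops at order three. Theorem 5 shows that this restriction is inherent.

### 2.3. Planar and Minor-Free Covers

For a cover of order two, let $\mathcal G$ be the graph of linked pairs. We combine the deletion technique of Baker (1994) with a correction that restores the tables. No assumption on $\kappa$ is needed.

**Theorem 2.** *Fix a graph $H$ and $\delta,\epsilon\in(0,1)$. Suppose that the marginals are $\delta$-noisy and of order two, and that $\mathcal G$ has no $H$ minor. Then one can construct in polynomial time a linear description, with auxiliary variables, of a set of splits that is $t$-tight for some $t\ge1-\epsilon$. In particular, this holds for planar $\mathcal G$.*

*Proof.* We use two facts about graphs without an $H$ minor. They have proper colorings with at most $\chi=\chi(H)$ colors (Mader 1967). For every $q\ge2$, their vertices can be partitioned in polynomial time into classes $\mathcal V_1,\dots,\mathcal V_q$ such that each $\mathcal G-\mathcal V_k$ has treewidth $O_H(q)$ (Demaine et al. 2005). Put $\gamma=\epsilon/2$ and $q=\lceil\chi^2/(\delta^2\gamma)\rceil$.

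Let $\mathcal P$ consist of the splits whose restriction to each $\mathcal G-\mathcal V_k$ is 1-attainable for the univariate and bivariate tables of that subgraph. It contains all 1-attainable splits.

To describe $\mathcal P$, find a tree decomposition of each subgraph (Bodlaender 1996). Its maximal bags form a regular cover. For each label $j$, introduce a nonnegative measure on each bag. Require that these measures agree on overlaps, that their univariate projections equal $\vartheta_{j,i}$, and that their projections on each edge $\{i,l\}$ sum over $j$ to $\theta_{il}$. Consistent measures on a regular cover have a joint extension (Vorob'ev 1962). These polynomially many linear constraints therefore describe $\mathcal P$.

Given a split in $\mathcal P$, we mix two experiments. With probability $1-\gamma$, choose $k$ uniformly, draw $Y$ and the losses outside $\mathcal V_k$ from an attaining distribution, and draw the losses in $\mathcal V_k$ independently from their marginals. If an edge meets $n_e\in\{1,2\}$ classes, this experiment multiplies its block $\theta_{il}-\theta_i\theta_l^T$ by $1-n_e/q$.

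With probability $\gamma$, choose a uniform color independently for each class. Let $\zeta_i=\chi-1$ if $i$ has the color chosen for its class, and $\zeta_i=-1$ otherwise. Then $\mathbb E\zeta_i=0$. On an edge, $\mathbb E[\zeta_i\zeta_l]$ equals $-1$ if $n_e=1$ and $0$ if $n_e=2$. Put

$$\eta=\frac{1-\gamma}{\gamma q}\le\frac{\delta^2}{\chi^2},\qquad K_i=\rho\big(\sqrt{1+2\eta}+\sqrt\eta\,\zeta_i\big).$$

Then $0\le K_i\le\rho(1+\chi\sqrt\eta)\le1$. Draw the losses from $(K_i\boldsymbol u_i)_i$, where $\boldsymbol u$ comes from an independent draw of $\mu$, and draw $Y$ independently from $\boldsymbol\lambda$. By (5), the block of an edge is multiplied by $\mathbb E[K_iK_l]/\rho^2=1+n_e\eta$.

Since $(1-\gamma)(1-n_e/q)+\gamma(1+n_e\eta)=1$, the mixture lies in $\Theta_{\mathcal E}$. It $t$-attains the split with $t=(1-\gamma)(1-1/q)\ge1-\epsilon$. □

## 3. Bounds for CVaR

For a set $\mathcal P$ of splits with two labels, define

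$$U_\alpha(\boldsymbol x)=\max\Big\{\sum_ix_i\sum_{s\in\mathcal C_i}s\,d_{1,i}(s):\ (\boldsymbol\lambda,\vartheta)\in\mathcal P,\ \lambda_1=1-\alpha\Big\}.$$

The objective is linear because $\lambda_1$ is fixed. Taking $A=\{Y=1\}$ in (1) gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1 or Theorem 2, with the corresponding $\mathcal P$ and $t$,*

$$t\,U_\alpha(\boldsymbol x)\le\Delta_\alpha(\boldsymbol x)\le U_\alpha(\boldsymbol x)\quad\text{for all }\boldsymbol x\in\Re^N.$$

Lemma 2 also yields a converse of (2) that does not depend on $N$.

**Theorem 3.** *For $\delta$-noisy marginals of order at most three,*

$$\frac{\delta\kappa}{6}\,\bar\sigma(\boldsymbol x)\le\Delta_\alpha(\boldsymbol x)\le\sqrt{\frac\alpha{1-\alpha}}\;\bar\sigma(\boldsymbol x).$$

*Proof.* Assume that $\bar\sigma>0$, and take a member of $\Theta_{\mathcal E}$ attaining it, with centered indicator $\boldsymbol u$. Put

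$$h=(S-\boldsymbol m^T\boldsymbol x)/\bar\sigma,\qquad\boldsymbol w=\mathbb E[h\boldsymbol u],\qquad\boldsymbol g=\boldsymbol u-h\boldsymbol w.$$

Then $\mathbb E[\boldsymbol g\boldsymbol g^T]=\mathbb E[\boldsymbol u\boldsymbol u^T]-\boldsymbol w\boldsymbol w^T$. Both $\|\boldsymbol u\|$ and $\|\boldsymbol w\|$ are at most $1/\kappa$, so $\mathbb E\|\boldsymbol g\|^2\le4/\kappa^2$.

Take $\hat{\boldsymbol g}$ from Lemma 3 and an independent fair sign $Y$. With $t=\delta\kappa/6$, the vector $\boldsymbol v=t(Y\boldsymbol w+\hat{\boldsymbol g})$ satisfies the assumptions of Lemma 2 with $\eta=t^2$. For the resulting distribution, $\mathbb E[S\mid Y=1]-\boldsymbol m^T\boldsymbol x=t\bar\sigma$. Now apply (1) and (2). □

If all pairs are linked, the tables determine $\bar\sigma$, and Theorem 3 gives a constant factor directly.

**Example.** Take $N$ fair signs, prescribe every pair to be independent, and let $x_i=1/N$. Both $\Delta_\alpha$ and its semidefinite bound are at most $\sqrt{\alpha/((1-\alpha)N)}$. Local consistency, as in the linear program for regular covers, cannot detect this. It permits an event of probability $1/2$ on which every pair equals $(1,1)$, $(1,-1)$ or $(-1,1)$ with probabilities $1/2,1/4,1/4$. Its bound is thus at least $1/2$ for every $N$.

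## 4. Limits of Approximation

In this section $\alpha$ and a rational $\delta\in(0,1)$ are fixed. The constructions use large groups of assets, whose averages filter out the noise. The portfolios are long in one group and short in another. Negating the losses of the second group makes them long-only.

### 4.1. Covers of Order Two

Let $Q(\boldsymbol\xi)=\sum_{k=1}^pw_k\xi_{i_k}\xi_{l_k}$, where the pairs $\{i_k,l_k\}\subseteq\{1,\dots,n\}$ are distinct, $i_k\ne l_k$, and the rational weights satisfy $\sum_k|w_k|=1$. Let $\mathrm{opt}$ be its maximum over $\{-1,1\}^n$. Let $\mathrm{sdp}$ be its maximum when products of signs are replaced by inner products of unit vectors. We use two known results.

- For some $c>0$ and all large $n$, there are forms with $\mathrm{sdp}\ge c\ln n\cdot\mathrm{opt}$ (Alon et al. 2006).
- Unless NP has deterministic quasi-polynomial algorithms, $\mathrm{opt}$ cannot be approximated in polynomial time within $(\log n)^{\beta}$ for any $\beta<1/6$ (Khot and Safra 2013).

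**Theorem 4.** *From $Q$ one can construct in polynomial time $\delta$-noisy marginals of order two, with fair $\pm1$ losses, and a portfolio $\boldsymbol x$ such that*

$$\rho\sqrt{\mathrm{opt}}\le\Delta_\alpha(\boldsymbol x)\le\sqrt{\frac{2\alpha}{1-\alpha}}\sqrt{\mathrm{opt}},\qquad U_\alpha(\boldsymbol x)\ge\rho\sqrt{\mathrm{sdp}},$$

*where $U_\alpha$ refers to $\mathcal P_{\rm SDP}$. Hence $U_\alpha/\Delta_\alpha$ can be $\Omega(\sqrt{\log N})$. Moreover, for no $\beta<1/12$ is the factor $(\log N)^\beta$ achievable in polynomial time, unless NP has deterministic quasi-polynomial algorithms.*

*Proof.* **Latent variables.** Let $\boldsymbol\xi$ be any symmetrically distributed vector with $\mathbb E\xi_i^2=1$ and $\tau=\mathbb EQ(\boldsymbol\xi)\ge0$. Note that $\tau\le1$. For $0\le k\le p$, put

$$r_k=\tfrac12-\tfrac12\sum_{k'\le k}w_{k'}\mathbb E[\xi_{i_{k'}}\xi_{l_{k'}}]\in[0,1].$$

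For $k<p$, let $(a_k,b_k)$ be fair signs with correlation $r_k$. With independent fair signs $Y,Y'$, let

$$a_p=\sqrt{\tfrac12-\tfrac\tau4}\,Y'+\tfrac{\sqrt\tau}2Y,\qquad b_p=\sqrt{\tfrac12-\tfrac\tau4}\,Y'-\tfrac{\sqrt\tau}2Y.$$

These two variables lie in $[-1,1]$, have second moment $1/2$, and satisfy $\mathbb E[a_pb_p]=r_p$. Take the $p+1$ pairs and $\boldsymbol\xi$ mutually independent. For $1\le k\le p$, put

$$f_k=\tfrac13(a_k+a_{k-1}+\xi_{i_k}),\qquad h_k=\tfrac13\big(b_k-b_{k-1}+\tfrac12w_k\xi_{l_k}\big).\tag{8}$$

The definition of $r_k$ gives $\mathbb E[f_kh_k]=0$.

Form a graph on these latent variables. Its edges are $\{a_0,b_0\}$ and, for each $k\ge1$:

- all pairs within $\{f_k,a_k,a_{k-1},\xi_{i_k}\}$ and within $\{h_k,b_k,b_{k-1},\xi_{l_k}\}$;
- the pair $\{f_k,h_k\}$;
- the six pairs joining an entry of $(a_k,a_{k-1},\xi_{i_k})$ to an entry of $(b_k,b_{k-1},\xi_{l_k})$ in a different position.

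If $v$ and $v'$ are equal or adjacent, then $g_{vv'}=\mathbb E[vv']$ is rational and does not depend on the distribution of $\boldsymbol\xi$. It is zero on edges of the last two types.

**The instance.** Replace each latent variable by a group of $B=\lceil(74p^2/\rho)^2\rceil$ assets. For two assets in equal or adjacent groups $v,v'$, prescribe fair signs with correlation $\rho^2g_{vv'}$. The portfolio has weight $1/B$ on group $a_p$, weight $-1/B$ on group $b_p$, and zero elsewhere. The number $N\ge n$ of assets is polynomial in $n$.

**Lower bounds.** If $\boldsymbol\xi$ takes values in $\{-1,1\}^n$, all latent variables lie in $[-1,1]$. Given them, let the assets be independent signs whose means are their latent variables, and then apply $T_\delta$. This gives a member of $\Theta_{\mathcal E}$, so the marginals are $\delta$-noisy. For this member, $\mathbb E[S\mid Y=1]=\rho\sqrt\tau$. Taking $\boldsymbol\xi$ to be a maximizer of $Q$ times a fair sign proves $\Delta_\alpha\ge\rho\sqrt{\mathrm{opt}}$.

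Next take $\boldsymbol\xi$ Gaussian with $\tau=\mathrm{sdp}$, and let $v(i)$ be the latent variable of asset $i$. Put $\Sigma_{ii}=1$, $\Sigma_{il}=\rho^2\mathbb E[v(i)v(l)]$ for $i\ne l$, and $y_i=\rho\,\mathbb E[v(i)Y]$. Then $|y_i|\le1/2$. Also $\boldsymbol\Sigma\succeq\boldsymbol y\boldsymbol y^T$, because $\boldsymbol\Sigma$ dominates the second-moment matrix of $(\rho v(i))_i$. With $\boldsymbol e=(1/2,-1/2)^T$, indexed by the values $(1,-1)$, the choice

$$\boldsymbol\Gamma=\boldsymbol\Sigma\otimes\boldsymbol e\boldsymbol e^T,\qquad\boldsymbol d_1=\boldsymbol y\otimes\boldsymbol e,\qquad\boldsymbol d_2=-\tfrac{1-\alpha}\alpha\boldsymbol d_1$$

satisfies (3) and (6) with $\lambda_1=1-\alpha$. Its value is $\boldsymbol x^T\boldsymbol y=\rho\sqrt{\mathrm{sdp}}$.

**Upper bound.** Take any member of $\Theta_{\mathcal E}$. Let $\bar v$ be the average of group $v$ divided by $\rho$, and put $\varepsilon=1/(\rho\sqrt B)\le1/(74p^2)$. The tables give

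$$\mathbb E[\bar v\bar v']=g_{vv'}\ \text{ for adjacent }v,v',\qquad g_{vv}\le\mathbb E\bar v^2\le g_{vv}+\varepsilon^2\le2.$$

Define $f'_k,h'_k$ by (8), with barred variables on the right sides. The expansion of $\mathbb E(\bar f_k-f'_k)^2$ involves only the moments just listed, and it vanishes when they are replaced by the $g_{vv'}$. It is therefore at most $2\varepsilon^2$. The same holds for $\mathbb E(\bar h_k-h'_k)^2$.

As $\mathbb E[\bar f_k\bar h_k]=0$, the Cauchy–Schwarz inequality gives $|\mathbb E[f'_kh'_k]|\le4\varepsilon$. The six cross terms of this product have mean zero, so

$$\Big|\mathbb E[\bar a_k\bar b_k]-\mathbb E[\bar a_{k-1}\bar b_{k-1}]+\tfrac12w_k\mathbb E[\bar\xi_{i_k}\bar\xi_{l_k}]\Big|\le36\varepsilon.$$

Since $Q$ is multilinear and $|\bar\xi_i|\le1/\rho$, we have $Q(\bar{\boldsymbol\xi})\le\mathrm{opt}/\rho^2$. Summing over $k$ yields

$$\mathbb E[\bar a_p\bar b_p]\ge\tfrac12-\frac{\mathrm{opt}}{2\rho^2}-36p\varepsilon.$$

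Consequently,

$$\mathbb ES^2=\rho^2\,\mathbb E(\bar a_p-\bar b_p)^2\le\mathrm{opt}+2\varepsilon^2+72p\varepsilon\le\mathrm{opt}+1/p.$$

Conditioning uniform signs on $w_k\xi_{i_k}\xi_{l_k}>0$, for the largest $|w_k|$, shows that $\mathrm{opt}\ge1/p$. Hence $\bar\sigma^2\le2\,\mathrm{opt}$, and (2) gives the upper bound. The last two assertions follow from the cited results, since $\log N=\Theta(\log n)$. □

### 4.2. Covers of Order Four

We reduce from the following problem. Its hardness is verified in Appendix A.

**Lemma 4.** *Given a planar graph, a proper 3-coloring, and two vertices $a,b$ of the same color, it is NP-hard to decide whether some proper 3-coloring gives $a$ and $b$ different colors.*

After a random permutation of the colors, no edge reveals which coloring was used. This observation comes from the zero-knowledge protocol of Goldreich et al. (1991). It lets us prescribe tables that are compatible with colorings we do not know.

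**Theorem 5.** *Let each loss be uniform on $\{0,1,2\}$.*

*(a) For every $\epsilon>0$, approximating $\Delta_\alpha$ within $N^{1/2-\epsilon}$ is NP-hard for $\delta$-noisy marginals of order four.*

*(b) Without noise, it is NP-hard to distinguish $\Delta_\alpha=0$ from $\Delta_\alpha\ge1$, even for a planar cover of order two whose tables come from six given scenarios.*

*Proof.* Take an instance of Lemma 4 with $n$ vertices, and replace each vertex by a group of $B$ assets. For a proper coloring $\psi$, let $\mu_\psi$ permute the colors $0,1,2$ uniformly and give each asset the color of its vertex. The portfolio has weight $1/B$ on group $a$ and $-1/B$ on group $b$, so $\mathbb ES=0$.

For (b), let $B=1$ and prescribe the edge marginals of $\mu_\psi$. They do not depend on $\psi$, and every member of $\Theta_{\mathcal E}$ is supported on proper colorings. If no coloring separates $a$ and $b$, then $S=0$. If $\psi'$ separates them, then $S\ge1$ with probability $1/2$ under $\mu_{\psi'}$.

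For (a), let $B\ge4$. The cover consists of all four-element subsets of a group and all pairs joining adjacent groups. Prescribe the marginals of $T_\delta\mu_\psi$, which again do not depend on $\psi$. If $\psi'$ separates $a$ and $b$, condition $T_\delta\mu_{\psi'}$ on $a$ receiving the larger color. By (1), $\Delta_\alpha\ge\rho$.

Suppose instead that no coloring separates them, and take any member of $\Theta_{\mathcal E}$. Implied constants below depend only on $\delta$ and $\alpha$. For each vertex $v$ define

$$y_v(s)=\frac{(\text{frequency of }s\text{ in group }v)-\delta/3}{\rho},\qquad P_v=\sum_{s=0}^2y_v(s)^2\big(1-y_v(s)\big)^2.$$

The vector $\boldsymbol y_v$ is bounded, and its entries sum to one.

As a polynomial in the indicators of the losses, $P_v$ has degree four. Its expectation is therefore the same throughout $\Theta_{\mathcal E}$. Under $T_\delta\mu_\psi$, given the permutation, $y_v(s)$ has mean $0$ or $1$ and variance $O(1/B)$. Hence $\mathbb EP_v=O(1/B)$.

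Let $\boldsymbol e_v$ be a coordinate vector nearest to $\boldsymbol y_v$. Every real $y$ is within $2|y(1-y)|$ of $\{0,1\}$. If $P_v<1/36$, rounding $\boldsymbol y_v$ to $\{0,1\}^3$ moves each entry by less than $1/3$. The rounded entries then sum to one, so $|\boldsymbol y_v-\boldsymbol e_v|^2\le4P_v$. If $P_v\ge1/36$, boundedness gives $|\boldsymbol y_v-\boldsymbol e_v|^2=O(P_v)$. Thus

$$\mathbb E|\boldsymbol y_v-\boldsymbol e_v|=O(B^{-1/2}).\tag{9}$$

For adjacent $v,v'$, the bivariate tables give $\mathbb E[\boldsymbol y_v^T\boldsymbol y_{v'}]=0$. By (9),

$$\mathbb P(\boldsymbol e_v=\boldsymbol e_{v'})=\mathbb E[\boldsymbol e_v^T\boldsymbol e_{v'}]=O(B^{-1/2}).$$

Outside an event of probability $O(n^2B^{-1/2})$, the vectors $\boldsymbol e_v$ therefore define a proper coloring, and so $\boldsymbol e_a=\boldsymbol e_b$. Since $S=\rho\sum_ss\,(y_a(s)-y_b(s))$, a second use of (9) gives

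$$\Delta_\alpha\le\frac{\mathbb E|S|}{1-\alpha}=O(n^2B^{-1/2}).$$

The two cases differ by a factor $\Omega(\sqrt B/n^2)$, and $N=nB$. Taking $B$ to be a sufficiently large fixed power of $n$ proves (a). □

## 5. Robust Portfolio Optimization

The bounds suggest a data-driven procedure without fill-in edges. Round the historical losses to finitely many values, select any collection of stable pairs and triples, and apply $T_\delta$ to their empirical tables. For a nonempty polytope $\mathcal X$ of allocations, solve

$$\min_{\boldsymbol x\in\mathcal X}\ \boldsymbol m^T\boldsymbol x+U_\alpha(\boldsymbol x).\tag{10}$$

The objective is convex. By remark (c), problem (10) is solvable in polynomial time to any prescribed accuracy.

**Corollary 2.** *Under the assumptions of Corollary 1, a minimizer $\hat{\boldsymbol x}$ of (10) satisfies*

$$\max_{\theta\in\Theta_{\mathcal E}}\mathrm{CVaR}^\theta_\alpha(\tilde{\boldsymbol c}^T\hat{\boldsymbol x})\le\min_{\boldsymbol x\in\mathcal X}\big(\boldsymbol m^T\boldsymbol x+\Delta_\alpha(\boldsymbol x)/t\big).$$

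*If $\mathcal X$ fixes the expected return, the risk premium of $\hat{\boldsymbol x}$ is within a factor $1/t$ of the minimum.*

*Proof.* The left side is at most $\boldsymbol m^T\hat{\boldsymbol x}+U_\alpha(\hat{\boldsymbol x})$. Use the optimality of $\hat{\boldsymbol x}$ and $U_\alpha\le\Delta_\alpha/t$. □

The guarantee refers to the Fréchet class of the smoothed tables. By Theorem 5(b), the premium for the raw tables cannot in general be approximated unless P = NP.

## 6. Conclusion

For noisy discrete marginals on arbitrary covers, the order of the marginals decides whether the worst-case risk premium can be approximated. With $\delta$, $\kappa$ and $\alpha$ fixed, a factor $O(\sqrt{\log N})$ is achievable up to order three. At order four, essentially nothing better than the trivial factor $O(\sqrt N)$ is achievable unless P = NP.

These results concern growth in $N$. The constant in (7) is large, and we do not claim that its dependence on $\delta$ or $\kappa$ is optimal. The exponent $1/2$ of the logarithm is proved tight only for formulation (6). For general algorithms, Theorem 4 transfers any stronger polylogarithmic hardness result for Boolean quadratic optimization. Inconsistent marginals are not treated here.

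## Appendix A: Proof of Lemma 4

Given a formula in conjunctive normal form, add a new variable $z$ to every clause, and convert the result to 3-CNF with auxiliary variables. The new formula has an explicit satisfying assignment with $z$ true. It has one with $z$ false exactly when the original formula is satisfiable.

The standard reduction to 3-coloring produces a graph with a palette triangle (true, false, neutral). Up to a permutation of colors, the restrictions of its proper colorings to the variable vertices are exactly the satisfying assignments. The crossover gadget of Garey et al. (1976) makes the graph planar without changing which colorings of the original vertices extend. In both steps, extensions can be computed gadget by gadget. Let $a$ be the vertex of $z$, and let $b$ be the palette vertex "true". □

## Appendix B: The Factor $O(\sqrt N)$ for Every Order

Let $\omega_i=|x_i|(\max\mathcal C_i-\min\mathcal C_i)$. Clearly $\Delta_\alpha(\boldsymbol x)\le\sum_i\omega_i$.

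For $\delta$-noisy marginals, apply $T_\delta$ twice independently to one draw from $\mu$. Call the resulting vectors $\tilde{\boldsymbol c},\tilde{\boldsymbol c}'$ and their portfolio losses $S,S'$. Given the draw, the terms $x_i(\tilde c_i-\tilde c_i')$ are independent and symmetric, with mean absolute values at least $2(\delta\kappa)^2\omega_i$. Khintchine's inequality with constant $1/\sqrt2$, followed by Jensen's inequality, gives

$$\mathbb E|S-S'|\ge\sqrt2\,(\delta\kappa)^2\Big(\sum_i\omega_i^2\Big)^{1/2}.$$

Since $\mathrm{CVaR}_{1/2}(S)-\mathbb ES=\min_\beta\mathbb E|S-\beta|\ge\frac12\mathbb E|S-S'|$, we obtain

$$\Delta_\alpha(\boldsymbol x)\ge\frac{(\delta\kappa)^2}{\sqrt{2N}}\sum_i\omega_i.\qquad\square$$
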